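# Hybrid algorithms for quasi-asymptotically pseudocontractive mappings with equicontinuous powers in reflexive Kadec–Klee spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao, Ma and Zhou obtained strongly convergent algorithms for finitely many uniformly Lipschitzian quasi-asymptotically pseudocontractive mappings on a bounded closed convex subset of a Hilbert space. We treat arbitrary closed convex subsets of reflexive Banach spaces with the Kadec–Klee property. The mappings are assumed to have equicontinuous powers, a common fixed point and known asymptotic constants. Our first algorithm converges strongly to a fixed point of a single mapping. It converges strongly to a common fixed point of a countable family if the space is also strictly convex or satisfies Opial's condition. In the strictly convex case, two further algorithms reach the nearest common fixed point: one under Opial's condition, the other under separability and demiclosedness. Examples show that, when any one of the assumptions on the space in the first result is omitted, every deterministic method may fail. The algorithms make finitely many evaluations per step, but their subproblems may be nonconvex, and no rate is claimed.

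**Keywords** Quasi-asymptotically pseudocontractive mappings · Hybrid algorithms · Strong convergence · Kadec–Klee property

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

Let $E$ be a real Banach space with normalized duality mapping
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
The space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. It satisfies *Opial's condition* if $x_n\rightharpoonup x$ and $y\ne x$ imply $\limsup\|x_n-x\|<\limsup\|x_n-y\|$.

Let $C\subset E$ be nonempty, closed and convex, and let $T:C\to C$ have fixed point set $F(T)$. We call $T$ *quasi-asymptotically pseudocontractive* if $F(T)\neq\emptyset$ and there are numbers $k_m\ge1$, $k_m\to1$, such that for all $x\in C$, $p\in F(T)$ and $m\ge1$,
$$\langle T^mx-p,f\rangle\le k_m\|x-p\|^2\quad\text{for some }f\in J(x-p).\tag{1.1}$$

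We say that $T$ has *equicontinuous powers* if $\sup_m\|T^my-T^mx\|\to0$ as $y\to x$, for each $x\in C$. This holds when $T$ is *uniformly Lipschitzian*, that is, when its powers share a Lipschitz constant. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

Our standing assumptions in Sections 2 and 3 are as follows.

- **(A1)** $E$ is reflexive and has the Kadec–Klee property, and $C\subset E$ is nonempty, closed and convex.
- **(A2)** Each of $T_1,T_2,\ldots:C\to C$ has equicontinuous powers, and $F=\bigcap_iF(T_i)\ne\emptyset$. A finite family is extended by repeating its last member.
- **(A3)** Numbers $\varepsilon_{m,i}\ge0$ are given, with $\lim_m\varepsilon_{m,i}=0$ for each $i$, such that
$$\langle T_i^my-y,f\rangle\le\varepsilon_{m,i}\,(1+\|y-q\|^2)\quad\text{for some }f\in J(y-q)\tag{1.2}$$
whenever $y\in C$, $q\in F$ and $i,m\ge1$.

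**Remark 1.1** Condition (1.1) gives (A3) with $\varepsilon_{m,i}=k_{m,i}-1$. On bounded domains, (A3) also covers the intermediate and total versions studied in [15, 20]. No uniformity in $i$ is required.

Under (A1), a fixed point set may be far from convex.

**Example 1.1** Write $|\cdot|$ for the norm of $\ell^2$, $B$ for its closed unit ball and $\{e_n\}$ for its standard basis. Let $E_0=\ell^2\times\mathbb R$ with
$$\|(s,t)\|=\max\{|s|,\tfrac12(|s|+|t|)\}.$$
This space is reflexive. Its norm is continuous and strictly increasing in $|s|$. Hence weak convergence of $(s_n,t_n)$ to $(s,t)$, together with convergence of the norms, forces $|s_n|\to|s|$. Thus $E_0$ has the Kadec–Klee property. The mapping $T(s,t)=(s,|s|)$ is nonexpansive on $B\times[0,1]$. Its fixed point set is not convex, and it is not weakly closed because $(e_n,1)\rightharpoonup(0,1)$.

Asymptotically pseudocontractive mappings go back to Schu [17], whose convergence theorem assumes complete continuity. In Hilbert spaces, the hybrid and shrinking projection methods [10, 18] make compactness unnecessary. They were adapted to asymptotic pseudocontractions and their generalizations by Zhou [22], Zhou and Su [23], Qin, Cho and Kim [15], Wang and Su [20], and Liu et al. [6].

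Gao, Ma and Zhou [3] considered a bounded closed convex subset $C$ of a Hilbert space and uniformly $L$-Lipschitzian mappings $T_1,\dots,T_N$ satisfying (1.1), with $F\neq\emptyset$. They proved that three algorithms converge strongly to the nearest point $P_Fx_0$. One of these has the form
$$\begin{cases}
y_n=(1-\alpha_n)x_n+\alpha_nT_{i_n}^nx_n,\\
C_{n+1}=\{w\in C_n:\alpha_n[1-(1+L)\alpha_n]\|x_n-T_{i_n}^nx_n\|^2\\
\qquad\qquad\le\langle x_n-w,y_n-T_{i_n}^ny_n\rangle+(k_n-1)(\operatorname{diam}C)^2\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}\tag{1.3}$$
where $i_n$ is an index with the largest residual.

The analysis of (1.3) depends on the convexity of its cuts, which is lost when $J$ is nonlinear. Results in Banach spaces have dealt with this in several ways.

- Many replace the norm by the functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. This restores convex cuts but changes the class of mappings; see [7] for Kadec–Klee spaces and [24] for a recent dual version.
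- Matsushita and Takahashi [9] treat nonexpansive mappings in uniformly convex smooth spaces. They use the convex hull of a whole set of approximate fixed points, which finitely many evaluations do not determine.
- For asymptotic pseudocontractions, Chidume and Zegeye [1] assume uniform asymptotic regularity. Ofoedu [14] strengthens (1.1) by a term that forces uniqueness of the fixed point.

This leads to the following question. *In which Banach spaces can the problem of [3] be solved by a strongly convergent method that makes finitely many evaluations per step?*

Theorem 3.1 gives such a method under (A1)–(A3) for one mapping, and for countable families when $E$ is strictly convex or satisfies Opial's condition. It needs no smoothness, uniform convexity, norm compactness or demiclosedness. We know of no published theorem of this kind for the class (1.1), even in $L^p[0,1]$ with $1<p<\infty$, $p\neq2$. Theorems 3.2 and 3.3 reach $P_Fx_0$ under additional assumptions, and Theorem 3.2 applies to every Hilbert space. Theorem 4.1 shows that none of the assumptions on the space in Theorem 3.1 can simply be deleted.

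Several classical ideas enter the proofs. Asymptotic centres are due to Edelstein [2], and locating a fixed point in their sublevel sets follows Reich [16] and Takahashi and Ueda [19]. The polygons of Lemma 2.3 come from the theory of flow invariance [8]. The recurrence argument in Lemma 2.4 adapts the standard construction of an idempotent in a compact semigroup [13]. The least-index rule of Theorem 3.1 is a familiar device for computing in the limit; see Neumann [12] for the computability of fixed points of nonexpansive mappings.

## 2 Preliminaries

For a convex set $M$ and $v\in M$, put $I_M(v)=\{v+\lambda(z-v):z\in M,\ \lambda\ge0\}$.

**Lemma 2.1** (Halpern and Bergman [5]) *Let $M\subset E$ be nonempty, compact and convex. If $S:M\to E$ is continuous and $Sv\in\overline{I_M(v)}$ for all $v\in M$, then $S$ has a fixed point.*

In this section, $K\subset C$ is a nonempty closed convex set with $T_i(K)\subset K$ for all $i$. We call $V:E\to[0,\infty)$ *admissible on $K$* if it is convex and 1-Lipschitzian and
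$$V(y)^2\le V\big(y+t(y-T_i^my)\big)^2+2t\varepsilon_{m,i}\big(1+V(y)^2\big)\tag{2.1}$$
for all $y\in K$, $t>0$ and $i,m\ge1$.

**Lemma 2.2** *Let $\{q_l\}$ be bounded and let $D$ be a dense subset of $K$. Suppose that, for each $y\in D$ and all $i,m$, inequality (1.2) holds with $q=q_l$ for all large $l$. Then $V(y)=\limsup_l\|y-q_l\|$ is admissible on $K$. In particular, $\|\cdot-p\|$ is admissible for every $p\in F$.*

*Proof* The function $V$ is convex and 1-Lipschitzian. Since $\|a+b\|^2\ge\|a\|^2+2\langle b,f\rangle$ for $f\in J(a)$, inequality (1.2) implies
$$\|y-q\|^2\le\|y+t(y-T_i^my)-q\|^2+2t\varepsilon_{m,i}(1+\|y-q\|^2).$$
Taking upper limits with $q=q_l$ gives (2.1) on $D$. Continuity extends it to $K$. □

**Lemma 2.3** *Let $v\in K$, $T=T_i$ and $\eta>0$. There are $\theta>0$ and points $y_m\in K$ such that*
$$\|y_m-v-\theta(T^mv-v)\|\le\theta\eta\quad(m\ge1),\tag{2.2}$$
*and $\limsup_mV(y_m)\le V(v)$ for every $V$ admissible on $K$.*

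*Proof* By equicontinuity, the set of points with bounded $T$-orbit is both open and closed in $C$. It contains $F$, so it equals $C$. Put $A_m=T^m-I$ and $\varrho=\sup_m\|A_mv\|<\infty$. Choose $\delta\in(0,1)$ such that
$$\|A_my-A_mv\|\le\eta\quad(m\ge1,\ y\in K,\ \|y-v\|\le\delta),$$
and let $\theta=\min\{1,\delta/(\varrho+\eta)\}$.

Fix $m$, and start from $z_0=v$, $\tau_0=0$. While $\tau_s<\theta$, let $t_s$ be the largest of the numbers $2^{-r}(\theta-\tau_s)$, $r=0,1,\dots$, for which
$$\|A_m(z_s+t_sA_mz_s)-A_mz_s\|\le1/m.\tag{2.3}$$
Such a number exists by continuity. Set $z_{s+1}=z_s+t_sA_mz_s$ and $\tau_{s+1}=\tau_s+t_s$. All trial points belong to $K$, because the trial steps are at most 1. Induction gives
$$\|z_s-v-\tau_sA_mv\|\le\tau_s\eta,\qquad\|z_s-v\|\le\delta,\qquad\|A_mz_s\|\le\varrho+\eta.\tag{2.4}$$

The process reaches $\tau_s=\theta$ in finitely many steps. Otherwise $\sum t_s\le\theta$, so $t_s\to0$ and $z_s$ converges to some $z\in K$. Moreover, the step $2t_s$ was rejected for every $s$. This contradicts the continuity of $A_m$ at $z$.

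Let $y_m$ be the last vertex. Then (2.2) follows from (2.4).

Now let $V$ be admissible and put $R=V(v)+2$. By (2.3), the point $z_{s+1}-t_sA_mz_{s+1}$ is within $t_s/m$ of $z_s$. Applying (2.1) at $z_{s+1}$, we obtain
$$V(z_{s+1})^2\le V(z_s)^2+t_s\big[2R/m+2\varepsilon_{m,i}(1+R^2)\big].$$
Summation yields $V(y_m)^2\le V(v)^2+2R/m+2\varepsilon_{m,i}(1+R^2)$, which proves the last assertion. □

The next lemma is the main tool.

**Lemma 2.4** *Let $V$ be admissible on $K$, and suppose that $\Omega=\{y\in K:V(y)\le\alpha\}$ is nonempty. Let $p\in F$, and let $M$ be the set of points of $\Omega$ nearest to $p$. Then $M$ is nonempty, compact and convex. Moreover:*

*(a) if $M$ is a singleton, then $M\subset F$;*

*(b) in all cases, $M\cap F(T_i)\neq\emptyset$ for each $i$.*

*Proof* Put $\beta=\operatorname{dist}(p,\Omega)$. Since $\Omega$ is closed and convex and $E$ is reflexive, $M$ is nonempty and convex. Fix $T=T_i$.

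**Step 1** We show that every sequence $\{y_m\}\subset K$ with
$$\limsup V(y_m)\le\alpha,\qquad\limsup\|y_m-p\|\le\beta\tag{2.5}$$
has a subsequence converging strongly to a point of $M$.

Some subsequence converges weakly to a point $y\in K$. Weak lower semicontinuity gives $y\in\Omega$, and hence $\|y-p\|\ge\beta$. Along this subsequence, therefore, $\|y_m-p\|\to\|y-p\|=\beta$, and the Kadec–Klee property applies. It follows that $M$ is compact and that (2.5) implies $\operatorname{dist}(y_m,M)\to0$.

**Step 2** We show that for each $v\in M$ and $\eta>0$ there is $\theta>0$ with
$$\limsup_m\operatorname{dist}\big(T^mv,\ v+\theta^{-1}(M-v)\big)\le\eta.\tag{2.6}$$

Both $V$ and $\|\cdot-p\|$ are admissible, so the points $y_m$ of Lemma 2.3 satisfy (2.5). Step 1 and (2.2) now give (2.6).

If $M=\{v\}$, then (2.6) shows that $T^mv\to v$. By continuity, $Tv=v$. Since $i$ was arbitrary, (a) is proved.

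**Step 3** We construct a mapping to which Lemma 2.1 applies.

Let $v\in M$. By (2.6), for each $\eta>0$ all but finitely many of the points $T^mv$ lie within $2\eta$ of a compact set. Thus the orbit of $v$ is relatively compact. Again by (2.6), every cluster point of $\{T^mv\}$ belongs to $\overline{I_M(v)}$.

By the Arzelà–Ascoli theorem, there are increasing integers $n_l$ such that $T^{n_l}$ converges uniformly on $M$ to a mapping $P:M\to K$. We may assume that $m_l:=n_{l+1}-n_l\to\infty$. By the same theorem, a subsequence of $\{T^{m_l+1}\}$ converges uniformly on $M$ to a continuous mapping $S$. Since $Sv\in\overline{I_M(v)}$ for all $v\in M$, Lemma 2.1 provides $v\in M$ with $Sv=v$.

**Step 4** We show that this point satisfies $Tv=v$.

Let $Z=\{z\in C:T^{m_l}z\to z\}$. This set is closed by equicontinuity, and $T(Z)\subset Z$ by continuity. We have
$$T^{n_l}v\to Pv,\qquad T^{m_l}(T^{n_l}v)=T^{n_{l+1}}v\to Pv.$$
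Equicontinuity at $Pv$ therefore gives $Pv\in Z$.

Because $Sv=v$, we can choose integers $r_l>n_l$ with $T^{r_l}v\to v$. Equicontinuity at $Pv$ gives
$$\|T^{r_l-n_l}Pv-T^{r_l-n_l}(T^{n_l}v)\|\to0.$$
Hence $v$ is the limit of the points $T^{r_l-n_l}Pv\in Z$, and so $v\in Z$. Consequently $T^{m_l+1}v\to Tv$, which means that $Tv=Sv=v$. □

**Lemma 2.5** *The set $F$ is closed. If $E$ is strictly convex, then $F$ is convex, so that $P_F$ is well defined.*

*Proof* Closedness follows from continuity. Let $p,q\in F$ and $z\in[p,q]$. In Lemma 2.4 take $K=C$, $V=\|\cdot-q\|$ and $\alpha=\|z-q\|$. The triangle inequality shows that $z\in M$, and strict convexity gives $M=\{z\}$. Hence $z\in F$. □

## 3 Main results

We first construct the shrinking sets. Fix pairs $(a_n,b_n)\in\{1,\dots,n\}^2$ such that every pair of positive integers occurs infinitely often. For $x_0\in C$, define
$$\begin{cases}
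c_1=x_0,\\
C_n=\{q\in C:\ (1.2)\text{ holds with }y=c_j\text{ for all }i,j,m\le n\},\\
c_{4n-2}=\pi_nx_0,\qquad c_{4n-1}=\pi_nc_{a_n},\\
c_{4n}=\tfrac12(c_{a_n}+c_{b_n}),\qquad c_{4n+1}=T_{b_n}c_{a_n},\qquad n\ge1.
\end{cases}\tag{3.1}$$
Here $d_n(x)=\operatorname{dist}(x,C_n)$, and $\pi_nx$ is any point of $C_n$ with $\|x-\pi_nx\|\le d_n(x)+1/n$.

By (A3), $F\subset C_{n+1}\subset C_n$. Thus the construction is well defined, and $d_n(x)$ increases to a limit $d_\infty(x)\le\operatorname{dist}(x,F)$. The first $n$ steps require at most $n^3+n$ evaluations of the mappings.

From now on, $K$ is the closure of $\{c_j:j\ge1\}$. The last line of (3.1) makes $K$ convex and invariant under every $T_i$.

The sets $C_n$ need not be convex or weakly closed, so we replace the projection of $x_0$ by a chain of approximate projections. Fix $\gamma>0$ and put $\gamma_l=2^{-l}\gamma$. At step $n$, compute successively
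$$\begin{cases}
z_n^0=x_0,\\
z_n^l=c_j,\ \text{ where }j\le n\text{ is the least index such that}\\
\qquad d_n(c_j)\le\gamma_l\ \text{ and }\ \|c_j-z_n^{l-1}\|\le2d_n(z_n^{l-1})+2\gamma_l,\\
x_n=\text{the last point so obtained}.
\end{cases}\tag{3.2}$$
The chain stops when $z_n^n$ has been found or when no suitable index exists.

**Theorem 3.1** *Assume (A1)–(A3) and at least one of the following:*

*(i) the family consists of one mapping;*

*(ii) $E$ is strictly convex;*

*(iii) $E$ satisfies Opial's condition.*

*Then the sequence $\{x_n\}$ defined by (3.1) and (3.2) converges strongly to a point $v\in F$, and*
$$\|v-x_0\|\le2\operatorname{dist}(x_0,F)+4\gamma.\tag{3.3}$$

*Proof* **Step 1** We show that, under (iii), if $n_l\to\infty$, $q_l\in K\cap C_{n_l}$ and $q_l\rightharpoonup q$, then $q\in F\cap K$.

The weak limit $q$ lies in $K$. By Lemma 2.2, $V=\limsup_l\|\cdot-q_l\|$ is admissible on $K$. Opial's condition gives $\{y\in K:V(y)\le V(q)\}=\{q\}$, so Lemma 2.4(a) applies.

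**Step 2** We show that, in each of the three cases, for every $j$ there is $w\in F\cap K$ with
$$\|c_j-w\|\le2d_\infty(c_j).\tag{3.4}$$

Choose $n_l\to\infty$ with $a_{n_l}=j$, and put $q_l=\pi_{n_l}c_j\in K\cap C_{n_l}$. Then $\|c_j-q_l\|\to d_\infty(c_j)$. Under (iii), any weak cluster point $w$ of $\{q_l\}$ has the required properties by Step 1.

Under (i) or (ii), apply Lemma 2.4 with $V=\limsup_l\|\cdot-q_l\|$, $\alpha=V(c_j)=d_\infty(c_j)$ and any $p\in F$. In case (i) use part (b). In case (ii) the set $M$ is a singleton, and we use part (a). Either way we obtain $w\in F\cap K$ with $V(w)\le\alpha$. Hence
$$\|c_j-w\|\le V(c_j)+V(w)\le2d_\infty(c_j).$$

**Step 3** We show that, for each $l$, the point $z_n^l$ exists and equals a fixed test point $z^l\in\{c_j\}$ for all large $n$.

This is true for $l=0$. Suppose that it holds for $l-1$, and write $z=z^{l-1}$. For large $n$, the tests at level $l$ read
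$$d_n(c_j)\le\gamma_l,\qquad\|c_j-z\|\le2d_n(z)+2\gamma_l.\tag{3.5}$$
Since $d_n$ is nondecreasing in $n$, for fixed $j$ each test is eventually always true or eventually always false.

By Step 2, there is $w\in F\cap K$ with $\|z-w\|\le2d_\infty(z)$. Choose $j_*$ with $\|c_{j_*}-w\|\le\gamma_l$. Then $d_n(c_{j_*})\le\gamma_l$ for every $n$, and
$$\|c_{j_*}-z\|\le2d_\infty(z)+\gamma_l\le2d_n(z)+2\gamma_l$$
for large $n$. Thus $j_*$ eventually passes both tests. There are only finitely many smaller indices, so the least index satisfying (3.5) is eventually constant.

**Step 4** We show that $\{x_n\}$ converges strongly.

Whenever $z_n^l$ exists and $l\ge2$,
$$\|z_n^l-z_n^{l-1}\|\le2\gamma_{l-1}+2\gamma_l=6\gamma_l.$$
It follows that $z^l$ converges to some $v\in K$, with $\|v-z^l\|\le6\gamma_l$ for $l\ge1$. It also follows that $\|x_n-z^l\|\le6\gamma_l$ for fixed $l\ge1$ and large $n$. Hence $\limsup_n\|x_n-v\|\le12\gamma_l$ for every $l\geq1$, and $x_n\to v$.

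**Step 5** We show that $v\in F$ and that (3.3) holds.

By (3.5), $d_\infty(z^l)\le\gamma_l$. Step 2 gives $\operatorname{dist}(z^l,F)\le2\gamma_l$, and so $v\in F$. Finally,
$$\|v-x_0\|\le\|z^1-x_0\|+6\gamma_1\le2d_\infty(x_0)+8\gamma_1,$$
which implies (3.3). □

When (ii) and (iii) both hold, the approximate projections themselves converge, and the limit is the nearest point.

**Theorem 3.2** *Assume (A1)–(A3). If $E$ is strictly convex and satisfies Opial's condition, then the sequence $x_n=\pi_nx_0$ in (3.1) converges strongly to $P_Fx_0$.*

*Proof* By Lemma 2.5, $p=P_Fx_0$ is well defined.

**Step 1** We show that $\limsup\|x_n-x_0\|\le\|p-x_0\|$ and that all weak cluster points of $\{x_n\}$ lie in $F$.

The inequality holds because $p\in C_n$. Since $x_n=c_{4n-2}\in K\cap C_n$, the second assertion follows from Step 1 of the preceding proof.

**Step 2** We show that these two properties imply $x_n\to p$.

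Every weak cluster point $w$ belongs to $F$ and satisfies $\|w-x_0\|\le\|p-x_0\|$, so $w=p$. By reflexivity, $x_n\rightharpoonup p$. Weak lower semicontinuity now gives $\|x_n-x_0\|\to\|p-x_0\|$, and the Kadec–Klee property completes the proof. □

The third algorithm replaces Opial's condition by demiclosedness. Let $\{u_j\}$ be a sequence in $C$ of which every point of $C$ is a cluster point. Such a sequence exists when $C$ is separable. Let $\{x_n^{(j)}\}_n$ be generated by (3.1) and (3.2) from the initial point $u_j$, with $\gamma=1/j$. For $x_0\in C$, define
$$\begin{cases}
r_n=\max\{r\le n:\ \|x_n^{(j)}-T_ix_n^{(j)}\|\le1/r\text{ for all }i,j\le r\},\\
x_n=\text{a point of }\{x_n^{(1)},\dots,x_n^{(r_n)}\}\text{ nearest to }x_0,
\end{cases}\tag{3.6}$$
where $r_n=1$ if no such $r$ exists.

**Theorem 3.3** *Assume (A1)–(A3). Let $E$ be strictly convex, let $C$ be separable, and let each $I-T_i$ be demiclosed at zero. Then the sequence (3.6) converges strongly to $P_Fx_0$.*

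*Proof* By Theorem 3.1, $x_n^{(j)}\to v_j\in F$, where
$$\|v_j-u_j\|\le2\operatorname{dist}(u_j,F)+4/j.$$
Some subsequence of $\{u_j\}$ tends to $p=P_Fx_0$, and the corresponding points $v_j$ tend to $p$ as well.

For each fixed $r$, the test in (3.6) holds for all large $n$. Hence $r_n\to\infty$, and
$$\limsup_n\|x_n-x_0\|\le\inf_j\|v_j-x_0\|=\|p-x_0\|.$$
Also, for each $i$ we have $\|x_n-T_ix_n\|\le1/r_n$ for large $n$. By demiclosedness, all weak cluster points of $\{x_n\}$ lie in $F$. Step 2 in the proof of Theorem 3.2 now applies. □

**Remark 3.1** Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, satisfy the assumptions of Theorem 3.2. That theorem therefore reaches the same limit as [3, Theorems 3.1–3.3], while allowing unbounded domains, countable families and non-Lipschitzian mappings.

In the setting of [3], one may instead define $C_n$ by the linear inequalities
$$\langle T_i^mc_j-c_j,c_j-q\rangle\le(k_{m,i}-1)(\operatorname{diam}C)^2,\qquad i,j,m\le n,$$
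and take $\pi_n=P_{C_n}$. Indeed, the proofs use only that $F\subset C_{n+1}\subset C_n$ and that the points of $C_n$ satisfy the inequalities in (3.1). Here these hold with $\varepsilon_{m,i}=(k_{m,i}-1)(\operatorname{diam}C)^2$.

**Remark 3.2** Theorem 3.1 applies to countable families in every uniformly convex space, including $L^p$ for $1<p<\infty$. Through (iii), it applies to $(\bigoplus_n\ell_1^n)_{\ell^2}$, which is neither strictly convex, smooth nor superreflexive. Through (i), it applies to Example 1.1.

The demiclosedness in Theorem 3.3 holds for asymptotically nonexpansive self-mappings of bounded closed convex subsets of uniformly convex spaces [21].

## 4 Sharpness of the assumptions on the space

We compare Theorem 3.1 with arbitrary methods based on evaluations.

**Definition 4.1** In round $n$, a *deterministic method* selects one mapping and one point of $C$, receives the value at that point, and outputs $x_n\in E$. Its choices are arbitrary functions of the answers received so far. They may also depend on $E$, $C$, the Lipschitz constant and the asymptotic sequence.

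Any deterministic algorithm with finitely many evaluations per step fits this definition after its outputs are repeated. This includes the algorithms of Section 3, once selection rules are fixed.

The next proof uses the resisting oracle technique of Nemirovsky and Yudin [11]. We keep the notation of Example 1.1.

**Lemma 4.1** *Consider a deterministic procedure which, in round $n$, selects $s_n\in B$, learns $h(s_n)$ and outputs $\xi_n\in\ell^2$. There is a 1-Lipschitzian function $h:B\to[0,1]$ that has a zero, but for which $\{\xi_n\}$ does not converge weakly to a zero.*

*Proof* Start with $a_\pm=\pm e_1/2$ and $\rho_\pm=1/4$. In each round, answer with the current value of
$$h(s)=\min\Big\{1,\ \sqrt{|s-a_+|^2+\rho_+^2},\ \sqrt{|s-a_-|^2+\rho_-^2}\Big\}.\tag{4.1}$$
After the output $\xi_n$, let $\nu$ be the sign $-$ if $\langle\xi_n,e_1\rangle\ge0$, and the sign $+$ otherwise. Choose a unit vector $e$ orthogonal to $e_1,a_\nu,s_1,\dots,s_n$, and replace
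$$(a_\nu,\rho_\nu)\quad\text{by}\quad\Big(a_\nu+\tfrac{\sqrt3}{2}\rho_\nu e,\ \tfrac12\rho_\nu\Big).$$
This leaves (4.1) unchanged at $s_1,\dots,s_n$.

Each centre travels a total distance less than $1/2$ and keeps its first coordinate. Hence the parameters converge, and the limiting centres lie in $B$. Define $h$ by (4.1) with the limiting parameters. It is 1-Lipschitzian and agrees with all the answers.

The zeros of $h$ are exactly the limiting centres whose sign was chosen infinitely often, and there is at least one such sign. If $\xi_n$ converged weakly to the limiting centre $a_\nu$, then the sign $\nu$ would be chosen only finitely often. In that case $a_\nu$ would not be a zero. □

**Theorem 4.1** *In each of the following cases there are a Banach space $E$ with the stated properties, a bounded closed convex set $C\subset E$ and a constant $L$ for which every deterministic method fails:*

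*(a) $N=1$, and $E$ is reflexive, strictly convex and satisfies Opial's condition;*

*(b) $N=1$, and $E$ has the Kadec–Klee property, is strictly convex and satisfies Opial's condition;*

*(c) $N=2$, and $E$ is reflexive and has the Kadec–Klee property.*

*Failure means that there are $N$ uniformly $L$-Lipschitzian self-mappings of $C$, satisfying (1.1) with $k_m=1+4^{-m}$ and having a common fixed point, for which the outputs do not converge even weakly to a common fixed point.*

*Proof* Let $h:B\to[0,1]$ be 1-Lipschitzian with a zero. In each case we construct mappings with common fixed point set $h^{-1}(0)\times\{0\}$, such that one value of $h$ determines any given evaluation. Lemma 4.1, applied to the first components of the outputs, then proves the theorem.

**Step 1** We treat (c).

In the space $E_0$ of Example 1.1, take $C=B\times[0,1]$ and
$$T_1(s,t)=(s,h(s)),\qquad T_2(s,t)=(s,0).$$
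Since $|h(s)-h(s')|\le|s-s'|$, both mappings send $(s,t)$ and $(s',t')$ to points at distance $|s-s'|$. They are therefore nonexpansive, and their common fixed point set is as required.

**Step 2** We define the spaces for (a) and (b).

Take $q=2$ for (a) and $q=1$ for (b). On $E=\ell^2\times\ell^q$, put
$$\|(s,u)\|^2=\max\{|s|,|u|_q\}^2+|s|^2+Q(u),\qquad Q(u)=\sum_{j\ge1}4^{-j}u_j^2.$$
This norm is equivalent to $\max\{|s|,|u|_q\}$. It is strictly convex, because the quadratic form $|s|^2+Q(u)$ is positive definite. For $q=2$ the space is reflexive. For $q=1$, Schur's theorem and the argument of Example 1.1 give the Kadec–Klee property.

To verify Opial's condition, let $(s_n,u_n)\rightharpoonup0$. Pass to a subsequence that attains the upper limit of the norms and along which $|s_n|\to\alpha$ and $|u_n|_q\to\beta$. If $q=1$, then $\beta=0$. For either value of $q$,
$$\|(s_n-s,u_n-u)\|^2\to\max\{\alpha^2+|s|^2,\ \beta^2+|u|_q^2\}+\alpha^2+|s|^2+Q(u).$$
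The right-hand side has its unique minimum at $(s,u)=0$, as required.

**Step 3** We define the mapping and check that it is uniformly Lipschitzian.

The construction is a variant of the shift examples of Kakutani and Baillon; see [4]. Let $\sigma$ be the right shift on $\ell^q$, and let $C$ be the product of the closed unit balls of $\ell^2$ and $\ell^q$. For $(s,u)\in C$, set
$$\mu=\max\{h(s),|u|_q\},\qquad w=\sigma u+(h(s)-|u|_q)_+\,e_1,\qquad G(s,u)=\mu\,\frac{w}{|w|_q},$$
with $G(s,u)=0$ if $\mu=0$. Define $T(s,u)=(s,G(s,u))$. Since $|G|_q=\mu\le1$, this is a self-mapping of $C$.

We have $|w|_q\ge\mu/2$, and therefore
$$|G(s,u)-G(s',u')|_q\le|\mu-\mu'|+4|w-w'|_q.$$
Thus $G$ has a Lipschitz constant independent of $h$. Moreover, $G(s,u)=\sigma u$ whenever $|u|_q\ge h(s)$. Consequently
$$T^m(s,u)=(s,\sigma^{m-1}G(s,u)).$$
Since $\sigma$ is an isometry of $\ell^q$, the mapping $T$ is uniformly $L$-Lipschitzian with $L$ independent of $h$.

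**Step 4** We find $F(T)$ and verify (1.1).

If $G(s,u)=u$, then $|u|_q\ge h(s)$, so $u=\sigma u$. Hence $u=0$ and $h(s)=0$. The converse is immediate, so $F(T)=h^{-1}(0)\times\{0\}$.

Let $p=(a,0)\in F(T)$ and $x=(s,u)\in C$. Since $h(s)\le|s-a|$,
$$\max\{|s-a|,\mu\}=\max\{|s-a|,|u|_q\}.$$
Also,
$$Q(\sigma^{m-1}G(s,u))\le4^{-m}\mu^2\le4^{-m}\|x-p\|^2.$$
It follows that $\|T^mx-p\|^2\le(1+4^{-m})\|x-p\|^2$, which implies (1.1). □

## 5 Conclusions

Under (A1)–(A3), the problem studied in [3] admits a strongly convergent algorithm for one mapping, and for countably many mappings if the space is strictly convex or satisfies Opial's condition. Theorem 4.1 shows that the Kadec–Klee property, reflexivity and the alternative (i)–(iii) cannot be omitted from this statement. In particular, in the space $E_0$ one mapping can always be handled, whereas no deterministic method handles all pairs of nonexpansive mappings.

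The examples do not show that the assumptions are necessary in each individual space. Convergence to the nearest point is proved only under the additional hypotheses of Theorem 3.2 or 3.3. The algorithms test a growing collection of points and may require distances to nonconvex sets, so we claim no numerical advantage over (1.3) where that scheme applies.
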